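\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{remark}{\textit{Remark}}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}[section]

\begin{document}
\title{A short equilibrium analysis of the General Lotto game with a regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Jiao, Niu, and Hong on the Nash--Stackelberg equilibrium (NSE) of the multi-battlefield General Lotto game with a regulator (R-Lotto). In this game, a regulator spends a positive expected budget on random head starts. Two followers observe the head starts and then compete with fixed positive budgets on each battlefield. We write the followers' equilibrium payoff as the minimum of one explicit function over an auxiliary variable. Once intervention carries a price, the regulator minimizes over a planar wedge a function whose Hessian is indefinite, so only the two edges of the wedge matter. This gives the one-point and two-point equilibrium distributions directly, with one argument for both directions of favoritism. No previously known equilibrium, concave envelope, or Karush--Kuhn--Tucker theorem is invoked. We also recover the single-battlefield theorem for continuous, strictly increasing, unbounded intervention costs.
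\end{abstract}

\section{Introduction}

Competitive resource allocation is often modeled by the Colonel Blotto game \cite{roberson} or by the General Lotto game \cite{myerson,hart}, in which budgets bind only in expectation. A recent survey is \cite{survey}.

An important variant gives one player a head start, also called favoritism. Vu and Loiseau \cite{vu} construct its equilibria from all-pay auctions and a two-dimensional fixed-point problem. Building on their work, Paarporn et al.\ \cite{paarporn} obtain closed-form payoffs when one player pre-allocates resources, and observe that these payoffs need not be concave in the pre-allocation.

Recently, Jiao, Niu, and Hong \cite{jiao} introduced the R-Lotto game, where a third player chooses the head starts. Their main result \cite[Theorem 3.2]{jiao} describes how this regulator spends an expected budget over several battlefields. Its proof, the only one we know, takes the follower equilibrium from \cite{vu} and derives a payoff with three branches. The branches are differentiated and matched at their junctions, and their curvature is used to build an upper concave envelope. Jensen's inequality and the Karush--Kuhn--Tucker (KKT) conditions are then applied twice, once for each player whom the regulator may prefer.

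In this paper, we observe that the branches arise from optimizing out one parameter of the favored follower's strategy. If this parameter is kept as a variable, the objective is a single smooth function that is affine in the head start. The form of the optimal intervention can then be read off.

Our contributions are the following:
\begin{itemize}
\item We solve the follower subgame by two linear estimates, which express its value as one minimum (Lemma~\ref{lem_value}). The single-battlefield theorem of \cite{jiao}, under the same assumptions as there, follows in a few lines (Theorem~\ref{thm_single}).
\item We reduce the regulator's problem at a given price to the two edges of a wedge (Lemma~\ref{lem_price}). This replaces both the branchwise analysis and the concave envelope.
\item We deduce the multi-battlefield theorem, with fixed follower budgets on each battlefield and a positive regulator budget, by one summation (Theorem~\ref{thm_multi}). Its equality case identifies all optimal interventions. Since neither lemma requires a particular follower to be the stronger one, only one direction of favoritism has to be treated.
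\end{itemize}

Several ingredients are borrowed. The follower strategies and their payoffs are known \cite{vu,paarporn,jiao}. Bounding a uniform distribution function by a linear function is the classical way to verify Lotto strategies \cite{bell,myerson,hart}. The tangency point is from \cite{jiao}, and the final summation is Everett's multiplier argument \cite{everett}. To our knowledge, the new steps are the minimum formula and the reduction to the edges. Everything we use, beyond elementary calculus and probability, is proved below.

Section II recalls the game, and Section III states the results. Section IV works through an example, and Section V concludes. The proofs are in the appendices.

\section{Game formulation}

We use the two-stage model of \cite{jiao}, starting with a single battlefield.

\textit{1) Stage 1 (regulation):} Player C announces an intervention $c\in\mathbb R$. Its payoff is
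\[
\Pi_C=w_A\Pi_A+w_B\Pi_B-H(|c|),
\]
where $w_A,w_B\ge0$, $w_A+w_B=1$, and $\Pi_A,\Pi_B$ are the followers' payoffs.

\begin{assumption}\label{ass_cost}
The cost $H:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, and unbounded, with $H(0)=0$.
\end{assumption}

\textit{2) Stage 2 (subgame with favoritism):} Knowing $c$, Players A and B select the distributions of independent random variables $X,Y\ge0$ with $\mathbb E X=a>0$ and $\mathbb E Y=b>0$. They receive
\[
\Pi_A=\mathbb P(X\ge Y+c),\qquad \Pi_B=1-\Pi_A .
\]
The standing hypothesis $a\ge b$ of \cite{jiao} is imposed only where we state it.

\begin{definition}
An NSE consists of a Nash equilibrium (NE) of the subgame for every intervention, together with a choice of Player C that maximizes $\Pi_C$ given these responses. We call this choice an NSE intervention.
\end{definition}

The subgame has constant sum. Hence every NE gives Player A the same payoff, namely the max--min value, and the NSE interventions do not depend on which NE is played. We denote this value by $P(c)$, or by $P(c;a,b)$ when the budgets matter.

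\section{Equilibrium Solutions}

We first solve the subgame and the single-battlefield game, and then turn to the main theorem.

\subsection{The NSE of the R-Lotto game}

For $z\ge0$, let
\begin{equation}\label{eq_dL}
d(z)=\frac{b+\sqrt{b^2+2bz}}{2},\quad L(z)=z+2d(z)=\frac{2d(z)^2}{b}.
\end{equation}
The last equality restates $(2d-b)^2=b^2+2bz$. On the wedge $0\le c\le z$, define
\[
\Phi(c,z)=\frac{a+z-c}{L(z)} .
\]
For $c\ge0$, let $z_c$ be the least $z\ge c$ with $c+d(z)\ge a$. Thus $d(z_c)=\max\{d(c),a-c\}$, and $z_c$ is continuous in $c$.

\begin{lemma}\label{lem_value}
Let $a,b>0$. The subgame has an NE for every $c\in\mathbb R$. The function $P$ is continuous and nonincreasing, and
\begin{align}
P(c)&=\min_{z\ge c}\Phi(c,z)=\Phi(c,z_c), && c\ge0,\label{eq_min}\\
P(c;a,b)&=1-P(-c;b,a), && c\in\mathbb R.\label{eq_sym}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_value}.
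\end{IEEEproof}

In particular, $d(z_0)=\max\{a,b\}$ gives the classical value
\begin{equation}\label{eq_P0}
P(0)=\begin{cases}\frac{a}{2b},&a\le b,\\ 1-\frac{b}{2a},&a\ge b.\end{cases}
\end{equation}
This is enough for \cite[Theorem 3.1]{jiao}.

\begin{theorem}\label{thm_single}
Let $a\ge b>0$, and let Assumption~\ref{ass_cost} hold. An NSE exists, and the NSE interventions are as follows:
\begin{itemize}
\item If $w_A=w_B$, the only one is $0$.
\item If $w_A>w_B$, they are the maximizers of $(w_A-w_B)P(c)-H(-c)$ on $[-c_A,0]$, where $H(c_A)=(w_A-w_B)\frac{b}{2a}$.
\item If $w_A<w_B$, they are the maximizers of $(w_A-w_B)P(c)-H(c)$ on $[0,c_B]$, where $H(c_B)=(w_B-w_A)(1-\frac{b}{2a})$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_single}.
\end{IEEEproof}

\subsection{The NSE of the multi-battlefield R-Lotto game}

Now there are $M$ battlefields, with values $v_m>0$ summing to one and with follower budgets $a_m,b_m>0$.

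\textit{1) Stage 1 (regulation under a budget):} Player C selects the distribution of a random vector $\mathbf C\in\mathbb R^M$ subject to $\sum_m\mathbb E|C_m|\le\rho$. It pays no cost and maximizes $\mathbb E[w_A\Pi_A+w_B\Pi_B]$.

\textit{2) Stage 2 (subgame with favoritism):} The followers observe the realization $\mathbf c$. They independently choose nonnegative random vectors with $\mathbb E X_m=a_m$ and $\mathbb E Y_m=b_m$ for each $m$. They receive $\Pi_A=\sum_m v_m\mathbb P(X_m\ge Y_m+c_m)$ and $\Pi_B=1-\Pi_A$.

The followers' payoffs and constraints separate over $m$, so playing a single-battlefield NE on each battlefield is an NE. With $P_m(c)=P(c;a_m,b_m)$, Player C therefore maximizes
\begin{equation}\label{eq_JM}
w_B+(w_A-w_B)\sum_{m=1}^M v_m\,\mathbb E P_m(C_m).
\end{equation}

To define the constants in the theorem, we return to one battlefield. Let $Q(z)=\Phi(z,z)=a/L(z)$. In terms of $q=\sqrt{1+2z/b}$,
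\begin{equation}\label{eq_Q}
Q(z)=\frac{2a}{b(1+q)^2},\qquad -Q'(z)=\frac{4a}{b^2q(1+q)^3}.
\end{equation}
Thus $-Q'$ decreases strictly to $0$, and $Q$ is strictly convex. The intercept $Q(z)-zQ'(z)$ of its tangent has derivative $-zQ''(z)$, so it decreases strictly from $Q(0)\ge P(0)$ to the limit $0<P(0)$. Hence there is a unique $\tau\ge0$ with
\begin{equation}\label{eq_tau}
Q(\tau)-\tau Q'(\tau)=P(0).
\end{equation}
By \eqref{eq_P0}, $\tau=0$ if and only if $a\le b$. Put $\kappa=-Q'(\tau)$. For $0<\mu\le\kappa$, let $s(\mu)$ be the solution of $-Q'(s)=\mu$. The function $s$ is continuous and strictly decreasing, with $s(\kappa)=\tau$ and $s(\mu)\to\infty$ as $\mu\downarrow0$.

The next lemma gives the best ways to help Player B when each unit of intervention has price $\mu$.

\begin{lemma}\label{lem_price}
Let $a,b,\mu>0$. The set of minimizers of $P(c)+\mu|c|$ over $c\in\mathbb R$ is
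\[
S(\mu)=\begin{cases}\{0\},&\mu>\kappa,\\ \{0,\tau\},&\mu=\kappa,\\ \{s(\mu)\},&\mu<\kappa.\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_price}.
\end{IEEEproof}

Write $\tau_m,\kappa_m,s_m,S_m$ for these objects on battlefield $m$. For $\lambda,\eta>0$, let $p_m,q_m$ be the unique positive solutions of
\[
p_m(1+p_m)^3=\frac{4v_mb_m}{\lambda a_m^2},\qquad q_m(1+q_m)^3=\frac{4v_ma_m}{\eta b_m^2}.
\]
Following \cite{jiao}, define
\begin{align*}
f_m(\lambda)&=\begin{cases}0,&\lambda\ge\frac{v_mb_m}{2a_m^2},\\ -\frac{a_m}{2}(p_m^2-1),&\lambda<\frac{v_mb_m}{2a_m^2},\end{cases}\\
g_m(\eta)&=\begin{cases}\{0\},&\eta>v_m\kappa_m,\\ {[0,\tau_m]},&\eta=v_m\kappa_m,\\ \{\frac{b_m}{2}(q_m^2-1)\},&\eta<v_m\kappa_m.\end{cases}
\end{align*}
By \eqref{eq_Q}, the point in the last line is $s_m(\eta/v_m)$. We can now state \cite[Theorem 3.2]{jiao}, where $\delta_u$ denotes the point mass at $u$.

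\begin{theorem}\label{thm_multi}
Let $\rho>0$ and $v_m,a_m,b_m>0$ for all $m$. The multi-battlefield game has an NSE, and the NSE interventions are as follows:
\begin{itemize}
\item If $w_A=w_B$, every feasible $\mathbf C$ is one, including $\mathbf C=0$.
\item If $w_A>w_B$ and $a_m\ge b_m$ for all $m$, exactly one $\lambda_0>0$ satisfies $-\sum_m f_m(\lambda_0)=\rho$. The only NSE intervention is $C_m\sim\delta_{f_m(\lambda_0)}$, $m=1,\dots,M$.
\item If $w_A<w_B$, exactly one $\eta_0>0$ admits numbers
\begin{equation}\label{eq_budget}
u_m\in g_m(\eta_0)\quad\text{with}\quad\sum_m u_m=\rho .
\end{equation}
A vector $\mathbf C$ is an NSE intervention if and only if, for some such numbers and every $m$,
\begin{equation}\label{eq_law}
C_m\sim\begin{cases}\frac{u_m}{\tau_m}\delta_{\tau_m}+(1-\frac{u_m}{\tau_m})\delta_0,&u_m<\tau_m,\\ \delta_{u_m},&u_m\ge\tau_m.\end{cases}
\end{equation}
\end{itemize}
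If $w_A>w_B$ and the budgets are not ordered, the third item applies to $-\mathbf C$ with $a_m$ and $b_m$ exchanged.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_multi}.
\end{IEEEproof}

\begin{remark}\label{rem_match}
For $a\ge b$, the constants are described in \cite{jiao} through $P^+(c)=P(0)-P(c)$ and $r=a-\frac{b+\sqrt{b^2+8ab}}{4}$. The two descriptions agree: $\tau$ is the unique solution of $P^+(\tau)=\tau (P^+)'(\tau)$ in $[r,\infty)$, and $\kappa=(P^+)'(\tau)$. Here the derivative at the endpoint $r$ is taken from the right. This is checked in Appendix~\ref{app_match}.
\end{remark}

\begin{remark}
We have made three points of \cite{jiao} precise. First, $g_m$ is set-valued, so its budget equation is read as \eqref{eq_budget}. Second, $f_m$ and $g_m$ are monotone, but strictly so only where they do not vanish. Third, uniqueness of the multipliers requires $\rho>0$. If $\rho=0$, only $\mathbf C=0$ is feasible, and the formulas return it for every sufficiently large multiplier.
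\end{remark}

\section{Decision-making guidance for the regulator}

Suppose that $w_A<w_B$. As noted in \cite{jiao}, the multiplier $\eta_0$ acts as a threshold. Battlefields with $v_m\kappa_m<\eta_0$ receive nothing, and those with $v_m\kappa_m>\eta_0$ receive a fixed intervention above $\tau_m$. The remaining battlefields can be filled up to $\tau_m$ one after another, so some NSE randomizes on at most one battlefield.

As an illustration, take the data of \cite{jiao}: $a_m=1.5$, $b_m=1$, $\rho=1$, and $\mathbf v=(0.40,0.25,0.18,0.11,0.06)$. Equation \eqref{eq_tau} becomes $2q(1+q)^2=9(2q-1)$ with $q\ge1$. Hence $q\approx1.410$, $\tau\approx0.494$, and $\kappa\approx0.304$. At $\eta=v_2\kappa$, the first battlefield takes $u_1\approx0.888$. The remainder $u_2\approx0.112$ lies in $[0,\tau]$, so $\eta_0=v_2\kappa$. The regulator thus spends $u_1$ on the first battlefield, spends $\tau$ on the second with probability about $0.226$, and leaves the others alone.

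\section{Conclusion}

We reproved the two equilibrium theorems of \cite{jiao} from the definition of the game. The main step was to leave the follower value as the minimum \eqref{eq_min}. The regulator's two options, abstaining and intervening by at least $\tau$, then appeared as the two edges of a wedge. As in \cite{jiao}, the followers' budgets were fixed on each battlefield, and we did not treat budgets shared across battlefields.

\appendices

\section{The proof of Lemma~\ref{lem_value}}\label{app_value}

Let $0\le c\le z$, and write $d=d(z)$ and $L=L(z)$. Let $W$ be uniform on $[0,L]$, and let Player B use $\bar Y=\max\{W-z,0\}$. By \eqref{eq_dL}, its mean is $(2d)^2/(2L)=b$. Since $\mathbb P(W\le x)\le x/L$ for $x\ge0$, every strategy $X$ satisfies
\begin{equation}\label{eq_upper}
\mathbb P(X\ge\bar Y+c)\le\mathbb P(W\le X+z-c)\le\Phi(c,z).
\end{equation}

Now take $z=z_c$ and $\theta=a/(c+d)\le1$. By the minimality of $z_c$, either $z=c$ or $\theta=1$. In both cases
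\[
\theta(z+d)=a+\theta(z-c)=a+z-c .
\]
Let $\bar X$ be uniform on $[c,c+2d]$ with probability $\theta$, and $0$ otherwise. Its mean is $a$, and $\mathbb P(\bar X>y+c)\ge\theta(1-\frac{y}{2d})$ for $y\ge0$. Since $\frac{b}{2d}=\frac dL$, every strategy $Y$ satisfies
\begin{equation}\label{eq_lower}
\mathbb P(\bar X>Y+c)\ge\theta\Bigl(1-\frac{b}{2d}\Bigr)=\frac{\theta(z+d)}{L}=\Phi(c,z_c).
\end{equation}
By \eqref{eq_upper} and \eqref{eq_lower}, the pair $(\bar X,\bar Y)$ with $z=z_c$ is an NE of value $\Phi(c,z_c)$, whichever player wins ties. As \eqref{eq_upper} holds for every $z\ge c$, we obtain \eqref{eq_min}.

Because the tie rule is irrelevant, exchanging the players gives an NE for $c\le0$ and proves \eqref{eq_sym}. By \eqref{eq_min} and \eqref{eq_sym}, $P$ is continuous on both closed half-lines, hence on $\mathbb R$. Finally, $\Pi_A$ is nonincreasing in $c$ for each pair of strategies, and so is its max--min value $P$.\hfill\IEEEQED

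\section{The proof of Theorem~\ref{thm_single}}\label{app_single}

The regulator's payoff $w_B+(w_A-w_B)P(c)-H(|c|)$ is continuous and tends to $-\infty$ as $|c|\to\infty$, so it has a maximizer. Comparing any maximizer $c^*$ with $0$ gives
\[
H(|c^*|)\le(w_A-w_B)\bigl(P(c^*)-P(0)\bigr).
\]
If $c^*\ne0$, the left side is positive. Then $w_A\ne w_B$, and $c^*$ has the sign of $w_B-w_A$ because $P$ is nonincreasing. By \eqref{eq_P0} and $0\le P\le1$, the right side is at most $H(c_A)$ if $w_A>w_B$, and at most $H(c_B)$ if $w_A<w_B$. The stated interval therefore contains every global maximizer, so its maximizers are exactly the global ones.\hfill\IEEEQED

\section{The proof of Lemma~\ref{lem_price}}\label{app_price}

A minimizer exists because $P$ is continuous and bounded. No minimizer is negative because $P$ is nonincreasing. By \eqref{eq_min}, the minimizers are therefore the first coordinates of the points that minimize
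\[
\Psi(c,z)=\frac{a+z-c}{L(z)}+\mu c\qquad\text{on}\quad 0\le c\le z .
\]
We have $\Psi_{cc}=0$ and $\Psi_{cz}=L'/L^2>0$. The Hessian thus has negative determinant, and $\Psi$ has no interior minimum.

It remains to compare the two edges. On the edge $c=0$, the least value is $P(0)$. On the edge $c=z$, we have $\Psi=Q(z)+\mu z$. Strict convexity of $Q$ and \eqref{eq_tau} give
\[
Q(z)+\kappa z\ge P(0),\quad\text{with equality exactly at } z=\tau .
\]
This settles the cases $\mu>\kappa$ and $\mu=\kappa$. If $\mu<\kappa$, the unique minimizer of $Q(z)+\mu z$ is $s(\mu)>\tau$. Its value is strictly less than $Q(\tau)+\mu\tau\le P(0)$, which settles the last case.\hfill\IEEEQED

\section{The proof of Theorem~\ref{thm_multi}}\label{app_multi}

If $w_A=w_B$, then \eqref{eq_JM} is constant.

Suppose that $w_A<w_B$. Away from the finitely many points $v_m\kappa_m$, the sum $\sum_m g_m(\eta)$ is single-valued and continuous. At each of these points, it is the closed interval between its one-sided limits. It tends to $\infty$ as $\eta\downarrow0$ and vanishes for large $\eta$, so \eqref{eq_budget} holds for some $\eta_0>0$. When $\eta$ increases, no $g_m$ increases and every positive value strictly decreases. Since $\rho>0$, the number $\eta_0$ is unique.

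By \eqref{eq_JM}, Player C minimizes $\sum_m v_m\mathbb E P_m(C_m)$. Let $k_m=\min_{c\in\mathbb R}\{v_mP_m(c)+\eta_0|c|\}$. Every feasible $\mathbf C$ satisfies
\begin{align*}
\sum_m v_m\mathbb E P_m(C_m)&\ge\sum_m k_m-\eta_0\sum_m\mathbb E|C_m|\\
&\ge\sum_m k_m-\eta_0\rho .
\end{align*}
By Lemma~\ref{lem_price}, equality holds throughout if and only if $C_m\in S_m(\eta_0/v_m)$ almost surely for each $m$, and $\sum_m\mathbb E C_m=\rho$. The distributions on $S_m(\eta_0/v_m)$, a set of one or two points, are exactly those in \eqref{eq_law} with mean $u_m\in g_m(\eta_0)$. By \eqref{eq_budget}, the bound is therefore attained, and it is attained precisely by the stated interventions.

Finally, suppose that $w_A>w_B$. By \eqref{eq_sym}, Player C minimizes $\sum_m v_m\mathbb E P(-C_m;b_m,a_m)$. This is the problem just solved, for $-\mathbf C$ and with the budgets exchanged. If $a_m\ge b_m$, the exchanged battlefield has $\tau_m=0$, and hence $\kappa_m=b_m/(2a_m^2)$ by \eqref{eq_Q}. Its set $g_m(\lambda)$ is then $\{-f_m(\lambda)\}$, which gives the second item.\hfill\IEEEQED

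\section{The proof of Remark~\ref{rem_match}}\label{app_match}

Let $a\ge b$. The function $c+d(c)$ increases strictly from $b$ to $\infty$ on $[0,\infty)$. At the point where it equals $a$, \eqref{eq_dL} gives $2d^2=b(a+d)$, so that point is $a-d=r$. Hence $z_c=c$ if and only if $c\ge r$, and $P=Q$ on $[r,\infty)$. On this interval, $(P^+)'=-Q'$, and the equation $P^+(\tau)=\tau(P^+)'(\tau)$ is \eqref{eq_tau}.

It remains to show that $\tau\ge r$. If $a=b$, both are $0$. If $a>b$, then $\tau>0$. For $\mu=\kappa$, the point $(\tau,z_\tau)$ minimizes $\Psi$, so it lies on an edge by Appendix~\ref{app_price}. Thus $z_\tau=\tau$, that is, $\tau\ge r$.\hfill\IEEEQED

\end{document}
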